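# Efficiency of Kernel Distribution Regression under Unknown Analytic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how accurately regularized least squares on mean embeddings predicts the label of a new distribution from a bag of $N$ points, after training on $l$ labelled bags of the same size. The points lie in $[-1,1]^d$, both kernels are Gaussian with fixed widths, the regression function is an analytic functional, and the label noise has variance at most $\sigma^2$. The law of the input distributions is arbitrary. We prove that, with a suitable regularization parameter, the asymptotic (truncated quadratic) risk is at most the averaged semiparametric variance bound determined by all analytic constraints on the inputs. The algorithm is told none of these constraints. If the input law admits approximately least favourable submodels, then no predictor does better, even one that knows this law. The result holds when $\log(l/(1+N\sigma^2))/(\log N)^{d/(d+1)}\to\infty$, so $N^{o(1)}$ bags suffice for noiseless labels. This condition is sharp in the worst case: without it, no method is even $\sqrt N$-consistent for all such problems. We also give an example in which the algorithm loses its efficiency when it is trained on exact embeddings.

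**Keywords:** Distribution regression, mean embedding, semiparametric efficiency, influence function, leave-one-out analysis

## 1 Introduction

In many learning problems an input is a population of which only a sample is seen. Distribution regression models this by sampling in two stages. Let $X$ be the set of Borel probability measures on a compact metric space $\tilde X$, with the weak topology. First, pairs $(x_i,y_i)$, $1\le i\le l$, are drawn independently from a probability measure $\rho$ on $X\times\mathbb R$. Then each $x_i$ produces a bag of $N$ independent points $x_{i,1},\dots,x_{i,N}$, conditionally independent of everything else. Only the bags and the labels are observed.

A new input $x_0$, drawn independently from the marginal $\rho_X$, is also seen only through a bag of $N$ points. We wish to predict $f_\rho(x_0)$, where $f_\rho(x)=E[y\mid x]$. The error caused by this last bag remains however large $l$ is, and its size depends on the structure that the inputs share.

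Three examples show this dependence. In the first, a bag holds repeated measurements on a patient, and the label is the true level. The errors are symmetric, with a shape that varies between patients. The sample mean is then generally inefficient, and the adaptive estimators foreseen by Stein [17] and constructed by Stone [19] improve on it. In the second, a bag is a data set from a heteroscedastic regression, and the label is a coefficient. Here the observations should be optimally weighted [4]. In the third, two coordinates are independent within every bag, and one should use the product of the empirical marginals. Each of these estimators is designed by someone who knows the structure. We ask whether a general learning algorithm can reach the same accuracy from labelled bags alone.

The algorithm is the standard one. Let $k$ be a characteristic Mercer kernel on $\tilde X$ with reproducing kernel Hilbert space $H$, and let $\mu_x=\int k(\cdot,s)\,dx(s)$ be the mean embedding. As $x\mapsto\mu_x$ is injective, we write $f(x)$ for $f(\mu_x)$. We use the Gaussian kernel of [5],
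$$K(x,x')=\exp\left(-t\|\mu_x-\mu_{x'}\|_H^2\right),\qquad t>0\text{ fixed},$$
with space $\mathcal H_K$. With $\hat x_i=\frac1N\sum_j\delta_{x_{i,j}}$, put
$$f_{\hat D,\lambda}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1l\sum_{i=1}^l(f(\hat x_i)-y_i)^2+\lambda\|f\|_K^2\Big\}.\tag{1}$$
The prediction is $f_{\hat D,\lambda}(\hat x_0)$. We write $f_{D,\lambda}$ for the minimizer obtained when each $\hat x_i$ is replaced by $x_i$.

Rates for two-stage sampling were obtained in [15] for a smoothing method, and by Szabó et al. [20] for (1). Fang, Guo and Zhou [7] removed a logarithm from the required bag size and obtained the one-stage optimal rate in the endpoint case $f_\rho\in\mathcal H_K$. Bachoc et al. [1] reduced the bag size further. These works determine orders of convergence. They leave open whether (1) extracts all the information in a bag.

Our aim is to answer this question, with the exact constant and the sharp number of training bags, for analytic regression functions and analytic constraints. Section 2 contains the results and Section 3 relates them to earlier work. Section 4 establishes an oracle inequality, and Section 5 completes the proofs. A counting lemma is proved in the appendix.

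## 2 Main Results

Except in Theorem 5, we take
$$\tilde X=[-1,1]^d,\qquad k(s,s')=e^{-\gamma|s-s'|^2}\ \ (\gamma>0\text{ fixed}),\qquad \beta=\frac d{d+1}.$$
We assume $\operatorname{Var}(y\mid x)\le\sigma^2$ and allow $\sigma=0$. In asymptotic statements $N\to\infty$ with $\rho_X$ and $f_\rho$ fixed, while $l$, $\lambda$ and the noise may depend on $N$. Put
$$l_*=\frac l{1+N\sigma^2}.$$
Let $\mathcal P\subset X$ be the support of $\rho_X$, and let $\|\cdot\|_x$ be the norm of $L^2(x)$.

A real function $F$ on an open subset of $X$ is *analytic* if near each point $x_*$ it has the form
$$F(x)=G\Big(\int h\,dx\Big).\tag{2}$$
Here $h$ is a holomorphic map from a complex neighbourhood of $\tilde X$ into a complex Banach space, and $G$ is holomorphic near $\int h\,dx_*$. The *influence function* of $F$ is
$$F'_x(s)=\frac d{d\epsilon}F\big((1-\epsilon)x+\epsilon\delta_s\big)\Big|_{\epsilon=0+}=DG\Big(\int h\,dx\Big)\Big(h(s)-\int h\,dx\Big).$$
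It is continuous in $(x,s)$ and has mean zero under $x$. Analytic functions of moments are analytic, as are nondegenerate solutions of analytic estimating equations. So is every $f\in\mathcal H_K$, since it extends to an entire function on the complexification of $H$.

For $x\in\mathcal P$, let $\mathcal F_x$ be the set of analytic functionals that are defined near $x$ and agree there with $f_\rho$ on $\mathcal P$. Our *analyticity condition* is that, for some version of $f_\rho$,
$$\mathcal F_x\neq\emptyset\quad\text{for every }x\in\mathcal P.\tag{3}$$
This is weaker than $f_\rho\in\mathcal H_K$. No capacity assumption is made.

A *constraint at* $x$ is an analytic functional that vanishes on $\mathcal P$ near $x$. Let $\mathcal T_x$ be the space of mean zero functions in $L^2(x)$ that are orthogonal to the influence functions of all constraints at $x$. The projection $\psi_x$ of $F'_x$ on $\mathcal T_x$ is the same for all $F\in\mathcal F_x$. Define
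$$v(x)=\|\psi_x\|_x^2=\inf_{F\in\mathcal F_x}\|F'_x\|_x^2,\qquad V_\rho=\int v\,d\rho_X.\tag{4}$$
This is the usual projection formula for a semiparametric efficiency bound [2], with $\mathcal T_x$ as tangent space. We show in Section 5 that $v$ is bounded and Borel, and that $\psi$ has a jointly measurable version.

**Theorem 1.** *Assume (3). For every $\varepsilon>0$ there are $C,c>0$ such that, for all integers $n,N\ge C$ and $l\ge1$, and all $B>0$, the choice $\lambda=n^{-n}$ gives*
$$E\min\Big\{\big(f_{\hat D,\lambda}(\hat x_0)-f_\rho(x_0)\big)^2,B\Big\}\le\frac{V_\rho+\varepsilon}N+Ce^{-cn}+\frac{C(\sigma^2+B)\,e^{C_0n^\beta}}l.\tag{5}$$
*The constant $C_0$ depends only on $d,\gamma,t$. The constants $C,c$ depend only on these and on $\varepsilon,\rho_X,f_\rho$.*

To say that $V_\rho$ cannot be improved, we need least favourable submodels. A *slicing* of $\rho_X$ is a representation $x=P_{\theta,\eta}$ with the following properties:

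- $\eta$ is a random element, and given $\eta$, the variable $\theta$ has a positive Lebesgue density on an open set $\Theta\subset\mathbb R^p$;
- $\theta\mapsto P_{\theta,\eta}$ is differentiable in quadratic mean on $\Theta$, with score vector $\dot\ell$.

All these objects are assumed jointly measurable. We call $\rho$ *regular* if for every $\varepsilon>0$ some slicing satisfies
$$E\inf_{a\in\mathbb R^p}\|\psi_x-a^T\dot\ell\|_x^2<\varepsilon.$$

A *predictor* $T_N$ is a measurable function of the new bag and of data independent of $x_0$ and its bag. Its *asymptotic risk* is
$$\overline{\mathcal R}(T)=\lim_{b\to\infty}\limsup_{N\to\infty}E\min\{N(T_N-f_\rho(x_0))^2,b\}.$$
We define $\underline{\mathcal R}(T)$ in the same way with $\liminf$.

**Theorem 2.** *Assume (3) and*
$$\frac{\log l_*}{(\log N)^{d/(d+1)}}\to\infty.\tag{6}$$
*Choose integers $n$ with $n/\log N\to\infty$ and $n^\beta=o(\log l_*)$, and let $\lambda=n^{-n}$.*

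*(i) For every $\rho_X$, we have $\overline{\mathcal R}(f_{\hat D,\lambda})\le V_\rho$.*

*(ii) If $\rho$ is regular, then every predictor, even one depending on $\rho$, has $\underline{\mathcal R}(T)\ge V_\rho$, and*
$$\sqrt N\big(f_{\hat D,\lambda}(\hat x_0)-f_\rho(x_0)\big)=\frac1{\sqrt N}\sum_{j=1}^N\psi_{x_0}(x_{0,j})+o_P(1).\tag{7}$$

*(iii) Suppose also that $|y|\le M$ and $\log(l/N)/n^\beta\to\infty$. Then the prediction clipped to $[-M,M]$ has mean squared error at most $(V_\rho+o(1))/N$, with equality if $\rho$ is regular.*

For instance, if $l_*\ge N^a$ for some $a>0$, the choice $n=\lceil\log N\log\log N\rceil$ works for all these problems at once. Condition (6) cannot be relaxed by any method.

**Theorem 3.** *There is a law $\rho_X$ with the following property. Suppose that (6) fails and that the label noise is Gaussian with variance $\sigma^2\ge0$. Let $T_N$ be any learning rule, which may know $\rho_X$ and observe $x_0,\dots,x_l$ exactly. Then there is an analytic $f_\rho$ on $X$ for which $\rho$ is regular and $\sqrt N\,|T_N-f_\rho(x_0)|\to\infty$ in probability along a subsequence.*

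The next result identifies the bound in the three examples.

**Proposition 4.** *Condition (3) holds in each of the following cases.*

*(i) Let $d=1$ and let $x$ have density $\eta(\cdot-\theta)$. Here $\eta$ is a random even density, absolutely continuous on $\mathbb R$, supported in $[-\frac12,\frac12]$, with finite Fisher information $I(\eta)$. Given $\eta$, let $\theta$ have a positive density on $(-\frac12,\frac12)$, and let $f_\rho=\theta$. Then $\rho$ is regular and $V_\rho=E[1/I(\eta)]$.*

*(ii) Let $z$ be a subvector of $s$, and let $r(s,\theta)$ be real analytic near $\tilde X\times\Theta$, with $\Theta\subset\mathbb R^p$ open. Suppose a continuous map $\theta:\mathcal P\to\Theta$ satisfies $E_x[r(s,\theta(x))\mid z]=0$. Suppose that for each $x\in\mathcal P$ the function $\Omega=E_x[r^2\mid z]$ is bounded away from zero and $J_x=E_x[DD^T/\Omega]$ is invertible, where $D=E_x[\nabla_\theta r\mid z]$. If $f_\rho=\theta_1$, then $v(x)\le(J_x^{-1})_{11}$, which is Chamberlain's bound [4].*

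*(iii) Let $d=2$ and $x=x^1\otimes x^2$, where the factors are independent Dirichlet processes whose base measures have full support. Let $f_\rho=F$ be any analytic functional on $X$. Then $\rho$ is regular and, almost surely, $\psi_x=E_x[F'_x\mid s_1]+E_x[F'_x\mid s_2]$.*

In case (i), algorithm (1) is therefore asymptotically as accurate as an efficient estimator that is given the error density of the new patient.

A version of Theorem 2(i) holds for general base kernels under the assumptions of [7], with $\lambda$ only slightly below $1/N$. Let $L_K$ be the integral operator of $K$ with respect to $\rho_X$, and let $\mathcal N(\lambda)=\operatorname{Tr}(L_K(L_K+\lambda I)^{-1})$.

**Theorem 5.** *Let $k$ be any characteristic Mercer kernel on a compact metric space, and let $f_\rho\in\mathcal H_K$. Let $\mathcal C$ be the set of polynomials in finitely many integrals $\int h\,dx$, $h\in H$, that vanish on $\mathcal P$. If $N\lambda\to0$ and $\mathcal N(\lambda)+(N\lambda)^{-1}=o(l_*)$, then*
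$$\overline{\mathcal R}(f_{\hat D,\lambda})\le\int\inf_{Q\in\mathcal C}\|(f_\rho+Q)'_x\|_x^2\,d\rho_X(x).$$
*If $\mathcal N(\lambda)=O(\lambda^{-1/(2\alpha)})$, such a $\lambda$ exists whenever $l_*/N^{1/(2\alpha)}\to\infty$.*

## 3 Comparison and Discussion

The analyses in [20, 7, 1] treat $f_{\hat D,\lambda}$ as a perturbation of $f_{D,\lambda}$. For the present kernel, the bound of [7, Theorem 1] contains a term of order $(N\lambda)^{-1/2}$, and that of [1, Theorem 3.4] contains one of order $(N\lambda)^{-1}$. Both are informative when $N\lambda\to\infty$. Our results concern the opposite regime $N\lambda\to0$. They cannot come from such a perturbation argument, because $f_{D,\lambda}$ can be the worse of the two predictors.

**Proposition 6.** *There is a regular $\rho$ satisfying (3) such that $\overline{\mathcal R}(f_{D,\lambda})>V_\rho$ for all sequences $l$ and $\lambda$.*

The explanation is as follows. Exact inputs say only how $f$ should behave on $\mathcal P$. Sampled inputs add to the risk a term close to $N^{-1}\int\|f'_x\|_x^2\,d\rho_X$, an instance of Bishop's observation [3] that input noise penalizes derivatives. When this term dominates the ridge penalty, least squares selects an extension of $f_\rho$ with the smallest variance.

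The closest work on efficiency comes from simulation-based inference. Li and Fearnhead [11] analysed regression adjustment for a fixed finite vector of summaries, and Frazier et al. [9] studied the simulation budget of neural posterior approximations. Efficiency of trained neural estimators in parametric models is studied in [16, 12, 14]. Law et al. [10] model the uncertainty of bags by Bayesian methods. In Theorem 2 the algorithm is the unmodified method (1), and the inputs need no parametrization, likelihood or finite dimension. We know of no earlier efficiency theorem for (1), and of no earlier occurrence of the threshold (6).

Several of our tools are classical. The use of exchangeability and leverages follows [8, 13]. The expansion of the Gaussian kernel is as in [18], and counting monomials by a weighted degree is familiar from approximation in infinitely many variables [6]. Proposition 11 adapts the almost everywhere convolution theorem [21, Chapter 8].

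The scope of the results has limits. They concern prediction from a new bag, averaged over $\rho_X$, whereas [7] bounds the error at exact inputs. The constants $C,c$ are not uniform in $\rho$. Theorem 3 is a worst-case statement, and particular input laws may need fewer bags. Finally, $V_\rho$ accounts only for analytic constraints, and we do not claim that it is optimal when $\rho$ is not regular. Finding the thresholds for constraints of finite smoothness remains open.

## 4 Bounding Prediction Errors by a Leave-One-Out Identity

Write $K_x=K(x,\cdot)$. We measure approximation and capacity with respect to the law of the sampled input:
$$\mathcal A(\lambda)=\inf_{f\in\mathcal H_K}\Big\{E\big(f(\hat x_0)-f_\rho(x_0)\big)^2+\lambda\|f\|_K^2\Big\},$$
$$\mathcal D(\lambda)=\inf_S\Big\{\dim S+\lambda^{-1}E\operatorname{dist}(K_{\hat x_0},S)^2\Big\}.$$
Here $S$ ranges over the finite dimensional subspaces of $\mathcal H_K$. The following bound holds for every base kernel. Its leading constant can be taken arbitrarily close to one, and $\lambda$ may be arbitrarily small.

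**Proposition 7.** *For all $\lambda,B>0$ and $0<\delta\le1$,*
$$E\min\Big\{\big(f_{\hat D,\lambda}(\hat x_0)-f_\rho(x_0)\big)^2,B\Big\}\le(1+\delta)^2\mathcal A(\lambda)+\Big(4\sigma^2+\frac{2B}\delta\Big)\frac{\mathcal D(\lambda)}l.$$

*Proof.* By the representer theorem, $f_{\hat D,\lambda}(\hat x_0)=\sum_{i=1}^lc_iy_i$, where $c\in\mathbb R^l$ attains
$$\Lambda=\min_c\Big\{|c|^2+\frac1{l\lambda}\Big\|K_{\hat x_0}-\sum_{i=1}^lc_iK_{\hat x_i}\Big\|_K^2\Big\}.$$
Let $\mathbf K=(K(\hat x_i,\hat x_j))_{i,j=0}^l$, $\mathbf M=l\lambda(\mathbf K+l\lambda I)^{-1}$ and $\mathbf g=(f_\rho(x_i))_{i=0}^l$. Block inversion shows that row $0$ of $\mathbf M$ is $(1,-c^T)/(1+\Lambda)$. So the noiseless error $\mathcal E_0=\sum_ic_if_\rho(x_i)-f_\rho(x_0)$ satisfies $(\mathbf{Mg})_0=-\mathcal E_0/(1+\Lambda)$.

Since $0\preceq\mathbf M\preceq I$,
$$|\mathbf{Mg}|^2\le\mathbf g^T\mathbf{Mg}=\min_{f\in\mathcal H_K}\Big\{\sum_{i=0}^l\big(f(\hat x_i)-f_\rho(x_i)\big)^2+l\lambda\|f\|_K^2\Big\}.$$
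The pairs $(x_i,\hat x_i)$, $0\le i\le l$, are exchangeable. Taking expectations and dividing by $l+1$ gives
$$E\frac{\mathcal E_0^2}{(1+\Lambda)^2}\le\mathcal A(\lambda).\tag{8}$$

For any subspace $S$, the eigenvalues of $\mathbf K$ after the largest $\dim S$ have sum at most $\sum_{i=0}^l\operatorname{dist}(K_{\hat x_i},S)^2$. Hence
$$\operatorname{Tr}(I-\mathbf M)\le\dim S+\frac1{l\lambda}\sum_{i=0}^l\operatorname{dist}(K_{\hat x_i},S)^2.$$
Using exchangeability again, we get
$$E\frac\Lambda{1+\Lambda}=\frac{E\operatorname{Tr}(I-\mathbf M)}{l+1}\le\frac{\mathcal D(\lambda)}l.\tag{9}$$

Let $\mathcal E$ be the full prediction error. Given all inputs and bags, the label errors are independent and centred. The conditional mean of $\mathcal E^2$ is therefore at most $\mathcal E_0^2+\sigma^2|c|^2\le\mathcal E_0^2+\sigma^2\Lambda$. Finally,
$$\min\{\mathcal E^2,B\}\le(1+\delta)^2\frac{\mathcal E^2}{(1+\Lambda)^2}+\frac{2B}\delta\,\frac\Lambda{1+\Lambda},$$
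as one sees by separating the cases $\Lambda\le\delta$ and $\Lambda>\delta$. Now apply (8) and (9). □

For the Gaussian base kernel we use explicit coordinates. For $j\in\mathbb N_0^d$, with $|j|=j_1+\dots+j_d$, put
$$u_j(x)=\int s^je^{-\gamma|s|^2}dx(s)\in[-1,1],\qquad\kappa_j=\frac{2t(2\gamma)^{|j|}}{j!},\qquad\omega(x)=e^{-t\|\mu_x\|_H^2}.$$
Expanding $e^{2\gamma s\cdot s'}$ gives $2t\langle\mu_x,\mu_{x'}\rangle_H=\sum_j\kappa_ju_j(x)u_j(x')$. Therefore
$$K(x,x')=\sum_\nu\Phi_\nu(x)\Phi_\nu(x'),\qquad\Phi_\nu=\sqrt{b_\nu}\,\omega\,u^\nu,\qquad b_\nu=\prod_j\frac{\kappa_j^{\nu_j}}{\nu_j!},\tag{10}$$
where $\nu=(\nu_j)$ runs over finitely supported families of nonnegative integers. In particular, $\|\sum_\nu a_\nu\Phi_\nu\|_K^2\le\sum_\nu a_\nu^2$.

Give the monomial $u^\nu$ the *weight* $\sum_j\nu_j(|j|+1)$. The weight of a polynomial is the largest weight of its monomials. For a polynomial $Q$, let $\|Q\|_{\mathbb D}$ be its supremum on the complex polydisc $\mathbb D=\{u:|u_j|\le1\text{ for all }j\}$. By Parseval's identity, this norm dominates the $\ell^2$ norm of the coefficients.

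If $u^\nu$ has weight at most $m$, then $\prod_j\nu_j!\,(j!)^{\nu_j}\le m^m$. So for real $Q$ of weight at most $m$,
$$\|\omega\,Q(u)\|_K^2\le(C_1m)^m\|Q\|_{\mathbb D}^2,\qquad C_1=\max\Big\{1,\frac1{2t},\frac1{2\gamma}\Big\}.\tag{11}$$
The next estimate is proved in the appendix.

**Lemma 8.** *There is $C_0=C_0(d,\gamma,t)$ such that $\mathcal D(n^{-n})\le e^{C_0n^\beta}$ for all $n\ge3$, all $N$ and all $\rho_X$.*

## 5 Proofs of Main Results

Constants $C,c>0$ may change from line to line. The main step is to approximate, by a single element of $\mathcal H_K$, a nearly optimal local estimator at every point of $\mathcal P$.

**Proposition 9.** *Assume (3). For every $\varepsilon>0$ there are $C,c>0$ such that*
$$\mathcal A(n^{-n})\le\frac{V_\rho+\varepsilon}N+Ce^{-cn}\qquad(n,N\ge C).$$

We begin with a local statement.

**Lemma 10.** *Let $F$ be analytic near $x_*$. There is an open neighbourhood $U$ of $x_*$, on which $F$ and $F'$ are bounded, with the following properties.*

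*(a) For each $m\ge1$ there is a real polynomial $Q_m$ of weight at most $m$ with $\|Q_m\|_{\mathbb D}\le C^m$ and $|F-\omega Q_m(u)|\le Ce^{-cm}$ on $U$.*

*(b) If $x\in U$ and $\hat x$ is the empirical measure of $N$ independent draws from $x$, then*
$$E\Big[\mathbf 1_{\hat x\in U}\Big(F(\hat x)-F(x)-\int F'_x\,d\hat x\Big)^2\Big]\le\frac C{N^2}.$$

*Proof.* Let $T_j$ be the tensor Chebyshev polynomials. For any $h$ as in (2), the map $e^{\gamma s\cdot s}h(s)$ is bounded and holomorphic on a product of Bernstein ellipses. Hence, for some $q>1$,
$$h(s)=\sum_jh_jT_j(s)e^{-\gamma|s|^2},\qquad\|h_j\|\le Cq^{-2|j|}.\tag{12}$$
Minkowski's inequality then gives $E\|\int h\,d(\hat x-x)\|^4\le CN^{-2}$. On a small ball about $\int h\,dx_*$, the function $G$ and its first two derivatives are bounded. Taylor's formula proves (b).

For (a), note that $F/\omega$ is also analytic. Indeed, $s\mapsto(\sqrt{\kappa_j}\,s^je^{-\gamma s\cdot s})_j$ is entire with values in $\ell^2$, and $1/\omega$ is an entire function of its integral. Let $(G,h)$ now represent $F/\omega$, with $G$ bounded on the ball of radius $2R$ about $b_*=\int h\,dx_*$.

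Let $\Delta_j$ be the affine polynomial with
$$\Delta_j(u(x))=\int T_j(s)e^{-\gamma|s|^2}\,d(x-x_*)(s)$$
obtained by expanding $T_j$ in monomials. Its weight is at most $|j|+1$. The absolute values of the coefficients of $T_j$ sum to at most $3^{|j|}$, so $\|\Delta_j\|_{\mathbb D}\le2\cdot3^{|j|}$. Define
$$\Gamma(z,u)=G\Big(b_*+\sum_jz^{|j|+1}\Delta_j(u)h_j\Big)=\sum_{i\ge0}\Gamma_i(u)z^i.$$
By the Taylor expansion of $G$, each $\Gamma_i$ is a polynomial of weight at most $i$. For some $q_0\in(0,1)$, the function $\Gamma$ is bounded, and holomorphic in $z$, for $|z|\le q_0$ and $u\in\mathbb D$. Cauchy's estimate gives $\|\Gamma_i\|_{\mathbb D}\le Cq_0^{-i}$.

On $X$ we have the better bound $|\Delta_j(u(x))|\le2$. By (12), the series
$$\sum_jq^{|j|+1}\|h_j\|\,|\Delta_j(u(x))|$$
defines a continuous function of $x$ that vanishes at $x_*$. Shrink $U$ so that this function is less than $R$ on $U$. For $x\in U$, the function $\Gamma(\cdot,u(x))$ is then holomorphic and uniformly bounded on $|z|<q$, and its value at $1$ is $F(x)/\omega(x)$. Thus $|\Gamma_i(u(x))|\le Cq^{-i}$. Take $Q_m=\sum_{i\le m}\Gamma_i$ and replace its coefficients by their real parts. □

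*Proof of Proposition 9.* A functional in $\mathcal F_{x_*}$ belongs to $\mathcal F_x$ for all nearby $x\in\mathcal P$, and $\|F'_x\|_x^2$ is continuous in $x$. So $v$ is upper semicontinuous, hence bounded and Borel, on the compact set $\mathcal P$. Choose a continuous $w>v$ on $\mathcal P$ with $\int w\,d\rho_X\le V_\rho+\varepsilon/2$.

*Step 1: a finite cover.* For each $x_*\in\mathcal P$, choose $F\in\mathcal F_{x_*}$ and a neighbourhood $U$ as in Lemma 10 such that
$$F(x)=f_\rho(x)\quad\text{and}\quad\|F'_x\|_x^2<w(x)\qquad(x\in U\cap\mathcal P).\tag{13}$$
Add the open set $X\setminus\mathcal P$, with $F=0$. These sets cover the compact space $X$.

The weak topology is metrized by $\|\mu_x-\mu_{x'}\|_H$, whose square is $(2t)^{-1}\sum_j\kappa_j(u_j(x)-u_j(x'))^2$ with $\sum_j\kappa_j<\infty$. By the Lebesgue number lemma, there are finitely many moments $\mathbf u(x)\in[-1,1]^p$ and $\delta>0$ such that every set $\{x:|\mathbf u(x)-z|_\infty\le3\delta\}$ lies in one member of the cover.

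Take a finite continuous partition of unity $(\varphi_i)$ on $[-1,1]^p$, with $\varphi_i$ supported within sup-distance $\delta$ of a point $z_i$. Let $U_i$ be a member of the cover containing $\{x:|\mathbf u(x)-z_i|_\infty\le3\delta\}$. Let $F_i$ and $Q_{i,m}$ be its functional and polynomials, with $\|Q_{i,m}\|_{\mathbb D}\le C_2^m$ and $C_2\ge1$.

*Step 2: polynomial gluing.* Let $\chi_i$ be the tensor Bernstein polynomial of $\varphi_i$ of degree $rm$ in each variable. Thus $\chi_i(\mathbf u)=E\varphi_i(\bar Z)$, where $\bar Z$ is the average of $rm$ independent sign vectors with independent coordinates and mean $\mathbf u$. On the cube, $\chi_i\ge0$, $\sum_i\chi_i=1$, and $\chi_i\to\varphi_i$ uniformly as $m\to\infty$. Also $\|\chi_i\|_{\mathbb D}\le2^{prm}$. Hoeffding's inequality gives
$$\chi_i(\mathbf u)\le e^{-rm\delta^2/2}\qquad\text{if }|\mathbf u-z_i|_\infty>2\delta.$$
Fix an integer $r$ with $C_2e^{-r\delta^2/2}\le e^{-1}$, and put
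$$f_m=\omega\sum_i\chi_i(\mathbf u)\,Q_{i,m}(u).$$
The sum has weight at most $Cm$ and polydisc norm at most $C^m$. By (11), there is $C_3\ge1$ with
$$\|f_m\|_K^2\le m^{C_3m}\qquad(m\ge2).\tag{14}$$

Write $\chi_i(x)$ and $\varphi_i(x)$ for the values at $\mathbf u(x)$, and let $I_a(x)=\{i:|\mathbf u(x)-z_i|_\infty\le a\delta\}$. Our choice of $r$ and Lemma 10(a) give, uniformly on $X$,
$$f_m(x)=\sum_{i\in I_2(x)}\chi_i(x)F_i(x)+O(e^{-cm}),\qquad\sum_{i\in I_2(x)}\chi_i(x)=1+O(e^{-cm}).\tag{15}$$
In particular, the $f_m$ are uniformly bounded.

*Step 3: the risk.* Fix $x\in\mathcal P$. Outside an event of probability at most $2pe^{-N\delta^2/2}$, we have $|\mathbf u(\hat x)-\mathbf u(x)|_\infty\le\delta$. Then $I_2(\hat x)\subset I_3(x)$, and both $x$ and $\hat x$ lie in $U_i$ for $i\in I_2(\hat x)$. For $i\in I_3(x)$ put $Y_i=\int F'_{i,x}\,d\hat x$. By (13), (15) and Lemma 10(b),
$$f_m(\hat x)-f_\rho(x)=\sum_{i\in I_2(\hat x)\cap I_3(x)}\chi_i(\hat x)Y_i+\mathrm{Rem},\qquad E\,\mathrm{Rem}^2\le C(N^{-2}+e^{-cm}).$$

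By convexity, the square of the sum is at most $\sum_{i\in I_3(x)}\chi_i(\hat x)Y_i^2$. We have $EY_i^2\le w(x)/N$ and $EY_i^4\le C/N^2$. Moreover, $E(\chi_i(\hat x)-\varphi_i(x))^2\to0$ uniformly in $x$ as $m,N\to\infty$. The Schwarz inequality therefore bounds the mean square of the sum by $(w(x)+o(1))/N$.

Integrate over $x$ and use $(a+b)^2\le(1+\tau)a^2+(1+\tau^{-1})b^2$ with a small fixed $\tau$. For large $m$ and $N$ we obtain
$$E\big(f_m(\hat x_0)-f_\rho(x_0)\big)^2\le\frac{V_\rho+\varepsilon}N+Ce^{-cm}.$$
With $m=\lfloor n/(2C_3)\rfloor$, the bound (14) gives $n^{-n}\|f_m\|_K^2\le n^{-n/2}$. □

This construction also settles the measurability of $\psi$. The function $\psi^\varepsilon_x(s)=\sum_i\varphi_i(x)F'_{i,x}(s)$ is jointly continuous, and its projection on $\mathcal T_x$ is $\psi_x$. Hence $\|\psi_x^\varepsilon-\psi_x\|_x^2\le w(x)-v(x)$. The limit along $\varepsilon=4^{-i}$ is a jointly measurable version of $\psi$, for $\rho_X$-almost every $x$.

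We turn to the information bound. In a slicing, for almost every $\eta$, we have $P_{\theta,\eta}\in\mathcal P$ for almost all $\theta\in\Theta$, and so for all $\theta\in\Theta$ by continuity. Differentiability in quadratic mean implies differentiability in total variation. By the chain rule, $\nabla_\theta F(P_{\theta,\eta})=\int F'_x\dot\ell\,dx$ for analytic $F$. Applying this to constraints and to members of $\mathcal F_x$ shows that, almost surely,
$$\text{the components of }\dot\ell\text{ lie in }\mathcal T_x,\qquad\nabla_\theta f_\rho(P_{\theta,\eta})=\int\psi_x\dot\ell\,dx.\tag{16}$$

**Proposition 11.** *Let $\rho$ satisfy (3) and be regular. Every predictor has $\underline{\mathcal R}(T)\ge V_\rho$. If $\overline{\mathcal R}(T)\le V_\rho$, then $T_N$ has the expansion (7).*

*Proof.* Put $R_N=\sqrt N(T_N-f_\rho(x_0))$ and $\Psi_N=N^{-1/2}\sum_j\psi_{x_0}(x_{0,j})$. Fix $\varepsilon>0$. By regularity, truncation and discretization, there are a slicing and a measurable $a(\theta,\eta)\in\mathbb R^p$ with finitely many values such that
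$$A=\int\psi_x\,a^T\dot\ell\,dx\qquad\text{and}\qquad J=\|a^T\dot\ell\|_x^2$$
are bounded, and
$$E\|\psi_x-a^T\dot\ell\|_x^2=V_\rho-2EA+EJ<\varepsilon.\tag{17}$$
Generate $x_0$ from this slicing and let $W_N=N^{-1/2}\sum_ja^T\dot\ell(x_{0,j})$. Then $E(W_N-\Psi_N)^2<\varepsilon$.

Consider a subsequence along which $\limsup E\min\{R_N^2,b\}\le r<\infty$ for every $b$. Then $R_N$ is tight. Along a further subsequence, $(R_N,W_N,A,J)$ converges in law to a vector $(R,W,A,J)$. Here $ER^2\le r$, and $W$ is $N(0,J)$ given $(A,J)$.

Let $\phi$ be bounded with a bounded continuous derivative, and let $\tau\in\mathbb R$. Put $m_N(\theta,\eta)=E[\phi(R_N)\mid\theta,\eta]$, extended by zero outside $\Theta$. Apply continuity of translation in $L^1(\mathbb R^p)$ to the conditional density of $\theta$, restricted to each level set of $a$. With dominated convergence in $\eta$, this gives
$$E\,m_N(\theta,\eta)-E\,m_N(\theta+\tau a/\sqrt N,\eta)\to0.\tag{18}$$

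Let $L_N$ be the likelihood ratio of the bag at $\theta+\tau a/\sqrt N$ relative to $\theta$, set to zero if the shifted point is outside $\Theta$. Differentiability in quadratic mean implies local asymptotic normality [21, Theorem 7.2], that is,
$$L_N=e^{\tau W_N-\tau^2J/2}+o_P(1).$$
The limit in law has mean one, and $EL_N\le1$. Hence $EL_N\to1$ and $(L_N)$ is uniformly integrable. In particular, the singular part of the shifted law has expected mass tending to zero.

By (16), the shift changes $\sqrt Nf_\rho$ by $\tau A+o(1)$. Changing measure in (18) and passing to the limit, we get
$$E\phi(R)=E\big[\phi(R-\tau A)\,e^{\tau W-\tau^2J/2}\big].$$
Differentiation at $\tau=0$ gives $E[\phi(R)W]=E[\phi'(R)A]$. Taking $\phi(y)=b\tanh(y/b)$ and letting $b\to\infty$ yields $E[RW]=EA$. By (17),
$$0\le E(R-W)^2=ER^2-2EA+EJ\le r-V_\rho+\varepsilon.\tag{19}$$

If $\underline{\mathcal R}(T)$ is finite, a diagonal argument supplies a subsequence as above with $r=\underline{\mathcal R}(T)$. Since $\varepsilon$ is arbitrary, (19) proves the first claim.

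If $\overline{\mathcal R}(T)\le V_\rho$, every subsequence qualifies with $r=V_\rho$. Then (19) gives $\limsup E\min\{(R_N-W_N)^2,1\}\le\varepsilon$. Together with $E(W_N-\Psi_N)^2<\varepsilon$, this shows that $R_N-\Psi_N\to0$ in probability. □

*Proof of Theorem 1.* Insert Proposition 9, with $\varepsilon/2$, and Lemma 8 into Proposition 7. Choose $\delta$ so that $(1+\delta)^2(V_\rho+\varepsilon/2)\le V_\rho+\varepsilon$. □

*Proof of Theorem 2.* Take $B=b/N$ in (5) and multiply by $N$. We have $Ne^{-cn}\to0$, and the last term is at most $C(1+b)e^{C_0n^\beta}/l_*\to0$. Since $\varepsilon$ is arbitrary, (i) follows. Part (ii) follows from (i) and Proposition 11.

For (iii), take $B=4M^2$ and use the variance bound $M^2$ in (5). The squared error after clipping is at most the truncated squared error, and $Ne^{C_0n^\beta}/l\to0$. For regular $\rho$, Proposition 11 gives the matching lower bound. □

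*Proof of Theorem 3.* Let $P_0$ be the product arcsine law on $\tilde X$. In this proof $j$ ranges over $\{1,2,\dots\}^d$. Put $\epsilon_j=2^{-d}(j_1\cdots j_d)^{-2}$, so that $\sum_j\epsilon_j<1$. Let $\rho_X$ be the law of
$$x_\xi=\Big(1+\sum_j\epsilon_j\xi_jT_j\Big)P_0,$$
where the $\xi_j$ are independent uniform signs. By orthogonality, $\xi_j=2^d\epsilon_j^{-1}\int T_j\,dx_\xi$. Every polynomial moment takes finitely many values on $\mathcal P$, so it is locally constant there. Hence $\mathcal T_x=\{0\}$, and every analytic $f_\rho$ gives a regular $\rho$.

For $a>0$ and independent standard Gaussian variables $Z_S$, indexed by finite sets $S$ of indices, define
$$g(x)=\sum_SZ_S\prod_{j\in S}\Big(e^{-2a|j|}\,2^d\epsilon_j^{-1}\int T_j\,dx\Big).$$
This has the form (2) with $h=(e^{-a|j|}T_j)_j$, which is holomorphic near $\tilde X$ with values in $\ell^\infty$. The corresponding series $G$ converges uniformly on every ball almost surely, because
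$$\prod_j\big(1+R\,2^d\epsilon_j^{-1}e^{-a|j|}\big)<\infty\qquad\text{for all }R>0.$$
So $g$ is almost surely analytic, and
$$g(x_\xi)=\sum_SZ_S\,e^{-2a\sum_{j\in S}|j|}\prod_{j\in S}\xi_j.\tag{20}$$
We take $f_\rho=g$ at random.

Since (6) fails, there is $A>0$ such that $\log l_*\le A(\log N)^\beta$ along a subsequence. Fix $a$ with $(8ad)^{-\beta}\log2>A$, and put
$$J=\Big\lfloor\Big(\frac{\log N}{8ad}\Big)^{1/(d+1)}\Big\rfloor,\qquad M_N=2^{J^d}.$$
Then $l_*/M_N\to0$ along the subsequence. The signs with indices in $\{1,\dots,J\}^d$ divide $\mathcal P$ into $M_N$ equally likely cells.

For $S\subset\{1,\dots,J\}^d$, the coefficient in (20) has variance at least $e^{-4adJ^{d+1}}\ge N^{-1/2}$. Write each such coefficient as a sum of two independent centred Gaussian variables, the first with variance $N^{-1/2}$. By orthogonality of the Walsh functions, the first parts contribute a function that is constant on cells. Its values on the cells are independent, each with variance $M_NN^{-1/2}$.

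Reveal to the learner all other parts of $g$. Let $\nu$ be the number of training inputs in the cell of $x_0$. Given all the learner's information, $g(x_0)$ is Gaussian with variance
$$\Big(\frac{N^{1/2}}{M_N}+\frac\nu{\sigma^2}\Big)^{-1},$$
where $0/0$ is read as $0$. Since $\nu$ is an integer with mean $l/M_N$, for each $\delta\in(0,1)$,
$$P(\nu>\delta N\sigma^2)\le\frac l{M_N\max\{1,\delta N\sigma^2\}}\le\frac{2l_*}{\delta M_N}\to0.$$
So $N$ times the conditional variance tends to infinity in probability. Hence $\sqrt N|T_N-g(x_0)|\to\infty$ in probability under the joint law.

It follows that $E[e^{-\sqrt N|T_N-g(x_0)|}\mid g]\to0$ in $L^1$, and almost surely along a further subsequence. Almost every realization of $g$ therefore has the required property. □

*Proof of Proposition 4.* We use the following consequence of the definitions. An element of $\mathcal T_x$ that lies in the closure of $\{F'_x:F\in\mathcal F_x\}$ equals $\psi_x$.

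(i) Every $x\in\mathcal P$ is symmetric about its mean $\bar s(x)$. For each odd polynomial $q$, the functional $\bar s(x)+\int q(s-\bar s(x))\,dx(s)$ is thus analytic and equals $f_\rho$ on $\mathcal P$. At the density $\eta(\cdot-\theta)$, with $\zeta=s-\theta$, its influence function is
$$\Big(1-\int q'\eta\Big)\zeta+q(\zeta).$$
Since $\sqrt\eta\in H^1(\mathbb R)$, the location family is a slicing, with odd score $\dot\ell=-\eta'/\eta$. Integration by parts gives $\int q'\eta=\int q\dot\ell\eta$. As $q\to\dot\ell/I(\eta)$ in $L^2(\eta)$, the influence functions converge to $\dot\ell/I(\eta)$. By (16), this limit is $\psi_x$.

(ii) Fix $x\in\mathcal P$. Let $A(z)$ be a vector of polynomials close to $D/\Omega$ in $L^2(x)$, so that $E_x[AD^T]$ is invertible. Regard $h(s)=A(z)r(s,\cdot)$ as an element of the space of bounded holomorphic $\mathbb C^p$-valued maps on a small polydisc about $\theta(x)$. By the holomorphic implicit function theorem, the equation $\int A(z)r(s,\theta)\,dx'(s)=0$ has a locally unique solution that is analytic in $x'$.

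By continuity and uniqueness, this solution equals $\theta(x')$ on $\mathcal P$ near $x$. Its influence function is $-E_x[AD^T]^{-1}Ar$. As $A\to D/\Omega$, the covariance of this function tends to $J_x^{-1}$.

(iii) For polynomials $a(s_1)$ and $b(s_2)$, the functional $\int ab\,dx-\int a\,dx\int b\,dx$ is a constraint. Its influence function on $\mathcal P$ is $(a-E_xa)(b-E_xb)$. These products span a dense subspace of the orthogonal complement of the additive functions. So the additive projection $E_x[F'_x\mid s_1]+E_x[F'_x\mid s_2]$ lies in the closure described above.

Divide $[-1,1]$ into $2^m$ equal intervals. For each factor, the masses of these intervals have a positive density on the open simplex. They are independent of the normalized restrictions of that factor to the intervals. Taking the masses as $\theta$ and the restrictions as $\eta$ gives a slicing whose scores span the centred additive step functions. As $m\to\infty$, these approximate the additive projection, which is continuous. By (16) it equals $\psi_x$, and dominated convergence gives regularity. □

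*Proof of Theorem 5.* Let $V$ be the integral in the statement. Its integrand is an infimum of continuous functions, so it has a continuous strict majorant $w$ with $\int w\,d\rho_X\le V+\varepsilon$. By compactness there are finitely many $Q_i\in\mathcal C$ and a continuous partition of unity $(\varphi_i)$ on $\mathcal P$ such that $\|(f_\rho+Q_i)'_x\|_x^2<w(x)$ wherever $\varphi_i(x)>0$.

Since $k$ is characteristic, the Stone–Weierstrass theorem gives polynomials $p_i$ in integrals of elements of $H$ such that $\omega p_i$ is uniformly close to $\varphi_i$. Put
$$f=f_\rho+\omega\sum_ip_iQ_i.$$
Expanding $K$ as in (10), in an orthonormal basis of $H$ whose first elements span the functions involved, shows that $f\in\mathcal H_K$. On $\mathcal P$ we have $f=f_\rho$ and $f'_x=f'_{\rho,x}+\omega(x)\sum_ip_i(x)Q'_{i,x}$. By convexity we can arrange that $\int\|f'_x\|_x^2\,d\rho_X\le V+2\varepsilon$.

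The function $f$ extends to $H$ with a bounded second derivative, and $E\|\mu_{\hat x_0}-\mu_{x_0}\|_H^4=O(N^{-2})$. Taylor's formula and $N\lambda\to0$ now give $\limsup N\mathcal A(\lambda)\le V+2\varepsilon$.

Next, let $\lambda_i$ be the eigenvalues of $L_K$, and let $S$ be spanned by its eigenvectors in $\mathcal H_K$ with $\lambda_i>\lambda$. Then
$$\dim S+\lambda^{-1}E\operatorname{dist}(K_{x_0},S)^2=\sum_i\min\{1,\lambda_i/\lambda\}\le2\mathcal N(\lambda).$$
Since $E\|K_{\hat x_0}-K_{x_0}\|_K^2\le C/N$, we get $\mathcal D(\lambda)\le4\mathcal N(\lambda)+C/(N\lambda)=o(l_*)$. Apply Proposition 7 with $B=b/N$, and let $\delta,\varepsilon\to0$. For the last assertion, let $N\lambda$ tend to zero sufficiently slowly. □

*Proof of Proposition 6.* Let $\mathbf e=(1,0,\dots,0)$, let $\theta$ be uniform on $(\frac18,\frac14)$, and put
$$x_\theta=\tfrac12\delta_0+\tfrac\theta2\delta_{\mathbf e}+\tfrac{1-\theta}2\delta_{-\mathbf e},\qquad f_\rho(x_\theta)=\theta.$$
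The analytic functional $\int s_1(1+s_1)\,dx\big/\big(2\int s_1^2\,dx\big)$ equals $f_\rho$ on $\mathcal P$. In $L^2(x_\theta)$ its influence function is $2(1-\theta)\mathbf 1_{\mathbf e}-2\theta\mathbf 1_{-\mathbf e}$, a multiple of the score. So this function is $\psi_{x_\theta}$, and $\rho$ is regular.

Let $N$ be even, let $(N_+,N_-,N_0)$ be the counts of $\mathbf e,-\mathbf e,0$ in the new bag, and put $b=N_0-N/2$. Write $k_s=k(\cdot,s)$. For every $\theta'$,
$$\mu_{\hat x_0}-\mu_{x_{\theta'}}=\Big(\frac12+\frac{N_+-N_-}N-\theta'\Big)\frac{k_{\mathbf e}-k_{-\mathbf e}}2+\frac bN\Big(k_0-\frac{k_{\mathbf e}+k_{-\mathbf e}}2\Big).$$
The two vectors on the right are orthogonal. Since $f_{D,\lambda}$ is a linear combination of the $K_{x_i}$, its prediction is unchanged by the involution
$$(N_+,N_-,N_0)\mapsto(N_++b,\,N_-+b,\,N_0-2b),$$
which fixes $N_+-N_-$ and reverses the sign of $b$. This involution changes $\Psi_N$ by $2(1-2\theta)b/\sqrt N$.

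Consider the invariant set of counts with
$$\sqrt N\le|b|\le2\sqrt N,\qquad\big|N_+-N_--N(\theta-\tfrac12)\big|\le\sqrt N.$$
It has order $N$ elements. By Stirling's formula, each has probability of order $1/N$, uniformly in $\theta$. In every pair exchanged by the involution, at least one element has $|R_N-\Psi_N|\ge\frac12$. Hence the expansion (7) fails for $f_{D,\lambda}$, and Proposition 11 gives $\overline{\mathcal R}(f_{D,\lambda})>V_\rho$. □

## Appendix

*Proof of Lemma 8.* In the definition of $\mathcal D(\lambda)$, let $S$ be spanned by the $\Phi_\nu$ with $b_\nu>\lambda$. Since $\Phi_\nu^2\le b_\nu$ on $X$, the expansion (10) gives, for $0<\tau\le1$,
$$\mathcal D(\lambda)\le\sum_\nu\min\Big\{1,\frac{b_\nu}\lambda\Big\}\le\lambda^{-\tau}\prod_jZ_j,\qquad Z_j=\sum_{i\ge0}\Big(\frac{\kappa_j^i}{i!}\Big)^\tau.$$
Take $\lambda=n^{-n}$, $R=n^{1/(d+1)}$ and $\tau=1/(R\log n)$. Then $\lambda^{-\tau}=e^{R^d}$ and $R^d=n^\beta$. It remains to show that $\sum_j\log Z_j\le CR^d$.

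From $j!\ge(|j|/(ed))^{|j|}$ we get $\kappa_j\le|j|^{-|j|/2}$ for $|j|\ge j_0(d,\gamma,t)$. If $|j|\ge\max\{j_0,\sqrt R\}$, it follows that $\kappa_j^\tau\le e^{-c|j|/R}$ with $c=1/(4d+4)$. For these indices,
$$\log Z_j\le-\log\big(1-e^{-c|j|/R}\big)=\sum_{i\ge1}\frac{e^{-ci|j|/R}}i.$$
For $y>0$ we have $\sum_{j\ne0}e^{-y|j|}\le(1+1/y)^d-1$. So these indices contribute at most
$$\sum_{i\ge1}\frac1i\Big[\Big(1+\frac R{ci}\Big)^d-1\Big]\le\Big(1+\frac Rc\Big)^d\sum_{i\ge1}\frac1{i^2}\le CR^d.$$

There are at most $CR^{d/2}$ other indices. For each of them, the inequality $\kappa^i/i!\le e^{e\kappa-i}$ gives $Z_j\le e^{e\kappa_j}(1+1/\tau)$. The $\kappa_j$ are bounded, so $\log Z_j\le C\log(2R)$. These indices contribute at most $CR^{d/2}\log(2R)\le CR^d$. □
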